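\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{definition}[theorem]{\indent Definition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{remark}[theorem]{\indent Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ep}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A classification of the fourth order parabolic operators that are approximately controllable for every potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which fourth order parabolic operators $\partial_t+A$ are approximately controllable from every open set for every bounded potential $a_0(x,t)$. Here $A$ has smooth real time-independent coefficients on a smooth bounded domain of $\R^n$, $n\geq2$, and the boundary conditions are clamped. The property holds if and only if the principal symbol is the square of a quadratic form at every point, or $n=2$ and the symbol has constant coefficients in suitable local coordinates. In the first case we also prove null controllability, with globally Lipschitz nonlinearities $F(y,\nabla y,\nabla^2y)$ vanishing at the origin. In the second case we prove unique continuation by a Carleman estimate whose level curves move with the large parameter; null controllability is left open there. In all other cases we construct a real, smooth, time-periodic potential and a control region for which the equation has an unstable mode that no control affects. This happens for arbitrarily small smooth perturbations of the bi-Laplacian, already in the plane.
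\end{abstract}

\section{Introduction}
Throughout, $\cO$ is a bounded connected open subset of $\R^n$, $n\geq2$, with $C^\infty$ boundary, and the control acts in a nonempty open set $\omega\subset\cO$. For $T>0$ we write $Q=\cO\times(0,T)$, $\Sigma=\partial\cO\times(0,T)$ and $Q_\omega=\omega\times(0,T)$.

We study the controllability of the problem
\begin{equation}\label{main}
\begin{cases}
\partial_ty+Ay+a_0y=F(y,\nabla y,\nabla^2y)+v\chi_\omega&\text{in }Q,\\
y=\partial_\nu y=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0&\text{in }\cO.
\end{cases}
\end{equation}
The data $a_0\in L^\infty(Q)$, $y_0\in L^2(\cO)$ and the control $v\in L^2(Q_\omega)$ are real. The operator $A=\sum_{|\beta|\leq4}A_\beta(x)\partial^\beta$ has real coefficients in $C^\infty(\overline\cO)$, and its principal symbol satisfies
\[
p(x,\xi)=\sum_{|\beta|=4}A_\beta(x)\xi^\beta\geq c|\xi|^4,\qquad x\in\overline\cO,\ \xi\in\R^n.
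\]
When $n=2$, one may think of $y$ as the height of a thin film and of $A$ as a surface diffusion, which on a crystal is anisotropic. Problem \eqref{main} is null controllable if every $y_0$ can be driven to $y(T)=0$. It is approximately controllable if, for every $y_0$, the reachable states $y(T)$ are dense in $L^2(\cO)$.

For second order equations the choice of a smooth elliptic principal part does not matter: both properties hold for all $\omega$, $T$ and $a_0$ (see \cite{FI}). For fourth order equations with $n\geq2$, the results based on Carleman estimates concern the bi-Laplacian. A global Carleman estimate for $\partial_t+\Delta^2$ with Navier conditions was obtained in \cite{GK}. Semilinear equations with clamped conditions were treated in \cite{K}, and stochastic equations in \cite{LW}. You and Li \cite{YL}, whose paper is our starting point, considered bounded coefficients and nonlinearities involving derivatives up to order two. The Riemannian bi-Laplacian without potential was handled by spectral inequalities in \cite{LR,ZR}. General principal parts are allowed in \cite{EMZ}, under analyticity assumptions. On the negative side, Pli\'s \cite{P} found a smooth fourth order elliptic equation in $\R^3$ with a compactly supported solution, so some restriction on $A$ is needed. General local non-uniqueness theorems, with complex perturbations, are given in \cite{H2,A,AB}, and in \cite{KO} for quasi-homogeneous operators with real principal part. We know of no earlier description of the principal parts for which the second order theory carries over.

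We give such a description. Call $p$ \emph{Riemannian} if $p(x,\cdot)$ is the square of a quadratic form for every $x$. Call $p$ \emph{flat} if near every point of $\cO$ there are smooth coordinates in which $p$ does not depend on $x$. There are three cases.
\begin{enumerate}[(A)]
\item If $p$ is Riemannian, then \eqref{main} is null controllable for all $\omega$, $T$, $a_0$ and all globally Lipschitz $F$ with $F(0)=0$. For $F=0$ it is also approximately controllable.
\item If $n=2$ and $p$ is flat but not Riemannian, then \eqref{main} with $F=0$ is approximately controllable for all $\omega$, $T$, $a_0$. We do not decide null controllability in this case.
\item Otherwise there are a ball $\omega$ and a smooth time-periodic $a_0$ for which \eqref{main} with $F=0$ is neither approximately nor null controllable in any time, and cannot be stabilized.
\end{enumerate}
For example, let $A=\Delta^2+\ep b(x)\partial_1^4$ with $\ep>0$ and $b$ smooth and positive on $\overline\cO$. In the plane, $A$ is in case (B) if $b$ is constant and in case (C) if it is not. For $n\geq3$ it is always in case (C).

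The plane is the delicate dimension. There, a symbol that is not a square singles out four complex $1$-forms made of double characteristics of $\partial_t+A$, and controllability depends on whether these forms are closed. If they are, we prove unique continuation with weights whose convexity grows like the logarithm of their size. If they are not, we enclose a small parallelogram by a random sum of wave packets.

Several ingredients come from earlier work. In case (A) we use the weights of \cite{FI,GK} and, as in \cite{LR}, a factorization into second order operators. The wave packets are a quantitative form of H\"ormander's \cite[Chapters VI and VIII]{H1}. Superposing approximate solutions of growing frequency is the method of \cite{P,H2,A}. Making a sum of Gaussian peaks transverse to zero is an idea of Donaldson \cite{D}. A correction along the nodal set that produces a real potential, similar to our last step, was used for wave equations in \cite{LLZ}.

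Section 2 collects standard facts and the algebra of quartic forms. Section 3 contains the Carleman estimates for cases (A) and (B), and Section 4 the construction for case (C). The controllability theorems are stated and proved in Section 5.

\section{Preliminaries}
We write $\|\cdot\|$ for $L^2$ norms and $\T=\R/2\pi\mathbb Z$. The symbols $\nabla$ and $\partial^\beta$ refer to $x$, and the dot product on $\C^n$ is bilinear. We fix a smooth $\vartheta:\R\to[0,1]$ with $\vartheta=0$ on $(-\infty,\frac12]$ and $\vartheta=1$ on $[1,\infty)$. We also fix a real $\varpi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\varpi(\cdot-j)^2=1$.

Let $A^*$ be the formal adjoint of $A$. By G\aa rding's inequality we can fix $\mu>0$ so that $\cA=A^*+\mu$ satisfies
\begin{equation}\label{coer}
\Re\langle\cA u,u\rangle\geq c\|u\|_{H^2}^2,\qquad u\in H_0^2(\cO).
\end{equation}

\begin{lemma}\label{solve}
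Let $\cO'\subset\cO$ be open with smooth boundary. For $\sigma\in\R$, the operator $\cA+i\sigma:H^4\cap H_0^2(\cO')\to L^2(\cO')$ has an inverse bounded uniformly in $\sigma$. For $f\in C^\infty(\overline{\cO'}\times\T)$, the equation $(\partial_t+\cA)u=f$ has a smooth solution on $\overline{\cO'}\times\T$ with clamped conditions. Each $C^m$ norm of $u$ is bounded by a constant times some $C^{m'}$ norm of $f$, and $u$ is real if $f$ is.
\end{lemma}
\begin{proof}
Use the Lax--Milgram theorem. The real and imaginary parts of $\langle(\cA+i\sigma)u,u\rangle$ give $(1+|\sigma|)\|u\|\leq C\|(\cA+i\sigma)u\|$. Elliptic regularity then gives the $H^4$ bound, and higher bounds with constants polynomial in $\sigma$. Finally expand in Fourier series in $t$.
\end{proof}

\begin{lemma}[see \cite{FI}]\label{eta}
For every ball $\omega_0\Subset\cO$ there is $\eta\in C^\infty(\overline\cO)$, positive in $\cO$ and zero on $\partial\cO$, with no critical point in $\overline\cO\setminus\omega_0$.
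\end{lemma}

Now let $p$ be a positive definite real quartic form on $\R^n$, and let $\xi,N\in\R^n$ be independent. A non-real critical point $z$ of $z\mapsto p(\xi+zN)$ is a non-real root of a real cubic, hence a simple root. So $z$ and the critical value $\Gamma=p(\xi+zN)$ depend smoothly on $(p,\xi,N)$. With $w=p'(\xi+zN)$ we have
\begin{equation}\label{euler}
w\cdot N=0,\qquad w\cdot\xi=4\Gamma,\qquad\partial_\xi\Gamma=w,\qquad\partial_N\Gamma=zw.
\end{equation}
We call $(\xi,N)$ a \emph{critical pair} if $\Gamma\in i\R\setminus\{0\}$. In that case
\begin{equation}\label{turn}
\frac{d}{ds}\Re\Gamma(\xi,N+s\xi)\Big|_{s=0}=\Re(4z\Gamma)\neq0.
\end{equation}
Replacing $z$ by $\bar z$ if necessary, we take $\Im\Gamma>0$, and we call $\theta=|\Gamma|^{-1/4}(\xi+zN)$ a \emph{critical covector}. It satisfies $p(\theta)=i$ and $p'(\theta)\cdot\Im\theta=0$.

If $n=2$, then $p$ is a product of two positive quadratic forms. Diagonalizing them simultaneously and rescaling, we find a basis in which $p$ becomes
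\[
p_\kappa(\zeta)=\zeta_1^4+2\kappa\zeta_1^2\zeta_2^2+\zeta_2^4,\qquad\kappa\geq1.
\]
The number $\kappa$ is the hyperbolic cosine of the Poincar\'e distance between the two roots of $p(1,z)$ in the upper half-plane. It is thus independent of the basis and continuous in $p$, and $\kappa=1$ exactly when $p$ is a square. Where $\kappa>1$, the roots are simple and the two factors are not proportional. So $\kappa$ and the basis depend smoothly on $p$, locally.

\begin{lemma}\label{four}
Near any $\kappa_0>1$ there is a critical covector $(\theta_1,\theta_2)$ of $p_\kappa$, smooth in $\kappa$, with the following properties. The four critical covectors $(\theta_1,\pm\theta_2)$, $(\theta_2,\pm\theta_1)$ have pairwise non-parallel imaginary parts. The ratio $r=\theta_2/\theta_1$ satisfies $r\notin\R$ and $dr/d\kappa\neq0$.
\end{lemma}
\begin{proof}
Take $\xi=(\cos\varphi,\sin\varphi)$ and $N=(-\sin\varphi,\cos\varphi)$. The least real part of the three critical values of $p_\kappa(\xi+zN)$ is continuous in $\varphi$. At $\varphi=0$ it is $1-\kappa^2<0$. At $\varphi=\pi/4$,
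\begin{equation}\label{rot}
p_\kappa(\xi+zN)=\frac{1+\kappa}2(1+2\kappa'z^2+z^4),\qquad\kappa'=\frac{3-\kappa}{1+\kappa},
\end{equation}
and $|\kappa'|<1$, so all critical values are positive. Hence some critical value has zero real part for some $\varphi\in(0,\pi/4)$. The corresponding critical point is not real, because $p_\kappa>0$. The value is not zero, because the roots are simple. So $(\xi,N)$ is a critical pair, and by \eqref{turn} it continues smoothly in $\kappa$. The symmetries of $p_\kappa$ give the other three covectors. The four directions are distinct because $0<\varphi<\pi/4$.

Since $\Re\theta$ and $\Im\theta$ are independent, $\theta_1\neq0$ and $r\notin\R$. From $w\cdot N=0$ and $w\ne0$ we see that
\[
\frac{w_2}{w_1}=\frac{r(\kappa+r^2)}{1+\kappa r^2}
\]
is real and nonzero. In particular $r$ is not purely imaginary, so $r^2\notin\R$. If $dr/d\kappa$ vanished at some point, the logarithmic derivative of $w_2/w_1$ there would have imaginary part
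\[
\Im\Big(\frac1{\kappa+r^2}-\frac{r^2}{1+\kappa r^2}\Big)=-\Im(r^2)\big(|\kappa+r^2|^{-2}+|1+\kappa r^2|^{-2}\big)\neq0.
\]
This is impossible for a real function.
\end{proof}

\begin{lemma}\label{roots}
Let $n=2$, let $p$ not be a square, and put $N_s=(s,1)$. There are $c,s_1\in(0,1)$ such that the following holds for $|s|\leq s_1$ and $(\xi_1,\sigma)\in\R^2\setminus\{0\}$. The polynomial $p((\xi_1,0)+zN_s)+i\sigma$ has two roots with $\Im z>0$ and two with $\Im z<0$, and
\[
|z_j-z_l|\geq c|s|^{1/2}|z_j|\qquad(j\neq l).
\]
\end{lemma}
\begin{proof}
By homogeneity assume $\xi_1^4+|\sigma|=1$. The roots are bounded and never real. So their distribution between the half-planes is the same as for $\sigma=0$.

Up to a factor bounded above and below, the discriminant is $\prod_{m=1}^3(\xi_1^4\Gamma_m(s)+i\sigma)$. Here $\Gamma_m(s)\neq0$ are the critical values of $p((1,0)+zN_s)$. If $\Re\Gamma_m(0)\neq0$, the $m$-th factor is bounded away from zero for small $s$. This covers all factors except possibly those of a conjugate pair $\Gamma,\overline\Gamma$ with $\Gamma(0)\in i\R$. For such a pair, \eqref{turn} shows that both factors have modulus at least $c|s|$. One of them has imaginary part of modulus $|\sigma|+\xi_1^4|\Im\Gamma|\geq c$. Therefore $\prod_{j<l}|z_j-z_l|^2\geq c|s|$, which gives the claim.
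\end{proof}

In the plane, \eqref{turn} shows that the directions $N$ of critical pairs are isolated. The next lemma implies that for $n\geq3$ they contain an open set.

\begin{lemma}\label{open}
If $n\geq3$ and $p$ is not a square, there is a critical pair at which $\partial_\xi\Re\Gamma\neq0$.
\end{lemma}
\begin{proof}
If $p$ were a square on every plane, $\sqrt p$ would satisfy the parallelogram law and would be a quadratic form. So Lemma \ref{four}, applied in a suitable plane, gives a critical pair $(\xi_0,N_0)$.

Suppose that $\partial_\xi\Re\Gamma=\Re w$ vanishes on $\mathcal H=\{\Re\Gamma=0\}$ near this pair. By \eqref{turn}, $\mathcal H$ is a smooth hypersurface. The $\xi$ directions are tangent to it, so it is locally invariant under translations in $\xi$. By \eqref{euler} its normal is $(0,\Im w)$. Hence, for $\xi$ near $\xi_0$, the vector $w=\partial_\xi\Gamma(\xi,N_0)$ is a multiple of one real vector $e$, and $e\cdot N_0=0$. By homogeneity, $\Gamma(\xi,N_0)=i\gamma(e\cdot\xi)^4$ with $\gamma\in\R\setminus\{0\}$.

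Consider the form $R(\zeta)=p(\zeta)-i\gamma(e\cdot\zeta)^4$. It has a double root on the line $\xi+\C N_0$ for every real $\xi$ near $\xi_0$. So its discriminant in the direction $N_0$ vanishes identically. As $R(N_0)\neq0$, $R$ has a repeated homogeneous factor in $\C[\zeta]$. Since $n\geq3$, a complex linear form has a nontrivial real zero, while $\Re R=p>0$ on $\R^n\setminus\{0\}$. So $R$ has no linear factor, and $R=(q_1+iq_2)^2$ with real quadratic forms $q_1,q_2$. Then $2q_1q_2=-\gamma(e\cdot\zeta)^4$, and both $q_j$ are multiples of $(e\cdot\zeta)^2$. Thus $p=q_1^2-q_2^2$ vanishes on $e^\perp$, a contradiction.
\end{proof}

The last lemma is a quantitative version of one in \cite[Section 6.1]{H1}.

\begin{lemma}\label{matrix}
Let $w,f\in\C^n$ with $\Re(f\cdot\bar w)>0$, and put $\delta=4\Re(f\cdot\bar w)/|f+w|^2$. There is a complex symmetric matrix $G$ with $Gw=f$, $\Re G\geq\frac\delta4I$ and $\|G\|\leq4/\delta$.
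\end{lemma}
\begin{proof}
For unit vectors $a,b\in\C^n$ there is a symmetric $U$ with $\|U\|\leq1$ and $Ua=b$. Indeed, after multiplying $b$ by a phase we may assume $a\cdot b\in\R$. Then $e_\pm=b\pm\bar a$ are orthogonal for the Hermitian product, and $e_\pm\cdot a=\pm|e_\pm|^2/2$. Take $U=e_+e_+^T/|e_+|^2-e_-e_-^T/|e_-|^2$, omitting a term whose vector is zero.

Consequently there is a symmetric $S$ with $S(f+w)=f-w$ and $\|S\|^2\leq1-\delta$. Put $G=(I-S)^{-1}(I+S)$. Then $Gw=f$ and $\|G\|\leq4/\delta$. For $x=(I-S)x'$ we have $\Re(Gx\cdot\bar x)=|x'|^2-|Sx'|^2\geq\delta|x|^2/4$.
\end{proof}

\section{Carleman estimates for Riemannian symbols and for flat planar symbols}
We begin with Riemannian symbols and a fixed time frequency $\sigma$.

\begin{proposition}\label{stat}
Let $p$ be Riemannian. There are $\phi\in C^\infty(\overline\cO)$ and $C,\tau_0>0$ such that
\begin{equation}\label{statest}
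\tau^3\|e^{\tau\phi}u\|\leq C\sum_{|\beta|\leq2}\tau^{|\beta|}\|e^{\tau\phi}f_\beta\|+C\tau^3\|e^{\tau\phi}u\|_{L^2(\omega)}
\end{equation}
whenever $\tau\geq\tau_0$, $\sigma\in\R$, $u\in H_0^2(\cO)$, $f_\beta\in L^2(\cO)$ and $(\cA+i\sigma)u=\sum_{|\beta|\leq2}\partial^\beta f_\beta$.
\end{proposition}
\begin{proof}
Let $L$ be the Laplace--Beltrami operator of the smooth cometric $\sqrt p$, so that $\cA-L^2$ has order three. Choose balls $\omega_0\Subset\omega_1\Subset\omega$ and take $\eta$ from Lemma \ref{eta}. Put
\[
\phi=e^{\gamma\eta}-1,\qquad\ell=\tau\phi,\qquad\lambda=\tau\gamma e^{\gamma\eta}.
\]

\emph{Step 1: the interior estimate.} In this step gradients and volume are Riemannian, $\gamma$ and $\tau$ are large, and constants depend on neither. Let $u\in C_c^\infty(\cO\setminus\overline{\omega_0})$, and let $z\in\C$ satisfy $|\Re z|=|\Im z|$. We claim that for $r\in\{0,\frac12,\frac32\}$,
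\begin{equation}\label{second}
\gamma\sum_{j\leq2}\|\lambda^{r+3/2-j}e^\ell\nabla^ju\|^2\leq C\|\lambda^re^\ell(L+z)u\|^2.
\end{equation}
With $W=e^\ell u$ we have $e^\ell(L+z)u=S_1W+S_2W$, where
\[
S_1=L+|\nabla\ell|^2+\Re z,\qquad S_2=-2\nabla\ell\cdot\nabla-L\ell+i\Im z.
\]
Integration by parts gives
\[
2\Re(S_1W,S_2W)=\int4\nabla^2\ell(\nabla W,\nabla\overline W)+\big(4\nabla^2\ell(\nabla\ell,\nabla\ell)-L^2\ell\big)|W|^2.
\]
Since $\nabla^2\ell=\lambda(\gamma\,d\eta\otimes d\eta+\nabla^2\eta)$, this is at least $c\gamma X-CY$, where
\[
X=\|\lambda^{3/2}W\|^2+\|\lambda^{1/2}\nabla\eta\cdot\nabla W\|^2,\qquad Y=\sum_{j\leq2}\|\lambda^{3/2-j}\nabla^jW\|^2.
\]
The formula for $S_2$ gives $|z|^2\|\lambda^{-1/2}W\|^2\leq CX+C\gamma^{-1}\|S_2W\|^2$. The formula for $S_1$ then bounds $\lambda^{-1/2}LW$. The $H^2$ estimate for $L$ and interpolation yield
\[
Y\leq CX+C\gamma^{-1}(\|S_1W\|^2+\|S_2W\|^2).
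\]
Hence $\|S_1W+S_2W\|^2\geq(c\gamma-C)Y$, which is \eqref{second} for $r=0$. For the other values apply this to $\lambda^ru$. The commutators are absorbed because $\gamma\leq\lambda/\tau$.

Now write $L^2+i\sigma=(L+z)(L-z)$ with $z^2=-i\sigma$. Apply \eqref{second} to $(L-z)u$ with $r=0$. Then, with $-z$ in place of $z$, apply it to $u$ with $r=\frac32$ and to each $\partial_iu$ with $r=\frac12$. As $[L,\partial_i]$ has order two, we obtain
\[
\gamma^2\sum_{j\leq3}\|\lambda^{3-j}e^\ell\nabla^ju\|^2\leq C\|e^\ell(L^2+i\sigma)u\|^2.
\]
We fix $\gamma$ so large that $\cA-L^2$ is absorbed. By density,
\begin{equation}\label{interior}
\tau^3\|e^\ell u\|\leq C\|e^\ell(\cA+i\sigma)u\|
\end{equation}
for all $u\in H^4$ with compact support in $\cO\setminus\overline{\omega_0}$.

\emph{Step 2: the boundary.} Let $u\in H^4\cap H_0^2(\cO)$ and $f=(\cA+i\sigma)u$. The function $\phi$ is comparable to the distance to $\partial\cO$. So \eqref{coer}, Hardy's inequality and Lemma \ref{solve} give
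\[
\|u\|_{H^2}\leq C\|\phi^2f\|\leq C\tau^{-2}\|e^\ell f\|,\qquad\|u\|_{H^4}\leq C\|e^\ell f\|.
\]
Using Hardy's inequality again and interpolation,
\[
\sum_{j\leq3}\tau^{4-j}\|e^\ell\nabla^ju\|_{L^2(\{\ell\leq1\})}\leq C\big(\tau^2\|u\|_{H^2}+\tau\|u\|_{H^3}\big)\leq C\|e^\ell f\|.
\]
This bounds the commutator of $\cA$ with $\vartheta(\ell)$. Apply \eqref{interior} to $\vartheta(\ell)(1-\chi)u$, where $\chi\in C_c^\infty(\omega_1)$ equals $1$ near $\overline{\omega_0}$. With $W=e^\ell u$ we get, for any $\delta>0$,
\begin{align*}
\tau^3\|W\|&\leq C\|e^\ell f\|+C\sum_{j\leq3}\tau^{3-j}\|\nabla^jW\|_{L^2(\omega_1)}\\
&\leq C\|e^\ell f\|+\delta\tau^{-1}\|W\|_{H^4}+C_\delta\tau^3\|W\|_{L^2(\omega_1)}.
\end{align*}
Lemma \ref{solve} applied to $W$, with interpolation, gives $\|W\|_{H^4}\leq C\|e^\ell f\|+C\tau^4\|W\|$. For small $\delta$ we obtain \eqref{statest} when only $f_0$ is present.

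\emph{Step 3: sources in divergence form.} Let $u_1\in H_0^2(\cO)$ solve $(\cA+i\sigma+M\tau^4)u_1=\sum\partial^\beta f_\beta$, and put $W=e^\ell u_1$. By \eqref{coer} and interpolation,
\[
\Re\langle e^\ell\cA e^{-\ell}W,W\rangle\geq c\|W\|_{H^2}^2-C\tau^4\|W\|^2.
\]
For a large fixed $M$, testing the equation with $e^{2\ell}u_1$ therefore gives $\tau^4\|e^\ell u_1\|\leq C\sum\tau^{|\beta|}\|e^\ell f_\beta\|$. Since $(\cA+i\sigma)(u-u_1)=M\tau^4u_1$, Step 2 applies to $u-u_1$, and \eqref{statest} follows.
\end{proof}

\begin{theorem}\label{global}
Let $p$ be Riemannian and let $\phi$ be as in Proposition \ref{stat}. Put $\tau(t)=s/\sqrt{t(T-t)}$ and $\alpha=\phi-1-\max\phi$. There are $s_0,C>0$ such that, for $s\geq s_0(T+\sqrt T)$, every $u\in L^2(0,T;H_0^2(\cO))$ with $-\partial_tu+A^*u=\sum_{|\beta|\leq2}\partial^\beta f_\beta$, $f_\beta\in L^2(Q)$, satisfies
\[
\int_Q\tau^6e^{2\tau\alpha}|u|^2\,dxdt\leq C\sum_{|\beta|\leq2}\int_Q\tau^{2|\beta|}e^{2\tau\alpha}|f_\beta|^2\,dxdt+C\int_{Q_\omega}\tau^6e^{2\tau\alpha}|u|^2\,dxdt.
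\]
\end{theorem}
\begin{proof}
Let $\varpi_j(t)=\varpi(\tau(t)-j)$. On its support $j\geq2s_0-1$, the weights $e^{j\alpha}$ and $e^{\tau\alpha}$ are comparable, and $|\varpi_j'|\leq CTs^{-2}\tau^3\leq Cs_0^{-2}\tau^3$. Apply \eqref{statest} with parameter $j$ to the Fourier transform in time of $\varpi_ju$. Square, integrate in $\sigma$, multiply by $e^{-2j(1+\max\phi)}$ and sum over $j$. For large $s_0$ the terms coming from $\varpi_j'u$ and $\mu u$ are absorbed by the left-hand side, which is finite.
\end{proof}

We turn to the plane. In the next two statements $p$ is a fixed positive definite binary quartic form that is not a square, and $P_0=\partial_t+p(\partial)$. We say that $u$ is \emph{regular} if $\partial_tu$ and $\partial^\beta u$, $|\beta|\leq4$, are locally square integrable. The first estimate has straight level lines. Its point is that the gain improves as soon as the slope $s$ is not zero.

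\begin{lemma}\label{straight}
Let $|s|\leq s_1$, $K\geq1$, $\tau>0$, $\phi=\tau e^{-K(x_2+sx_1)}$ and $\lambda=K\phi$. Every regular $u$ with compact support in $\{\phi>1\}\times\R$ satisfies
\[
\sum_{|\beta|\leq3}\big\|K(1+|s|\phi)^{1/2}\lambda^{3-|\beta|}e^\phi\partial^\beta u\big\|\leq C\|e^\phi P_0u\|,
\]
where $C$ depends only on $p$.
\end{lemma}
\begin{proof}
We may assume that $u$ is smooth. Write $\|u\|_r=\|\lambda^re^\phi u\|$. Use the coordinates $x_1$ and $\varrho=x_2+sx_1$, and take the Fourier transform in $(x_1,t)$. Then $P_0$ becomes $p(N_s)\prod_{j=1}^4(D-z_j)$, where $D=-i\partial_\varrho$ and the $z_j$ are the roots in Lemma \ref{roots}. Let $z_1,z_2$ be those in the lower half-plane.

For $\psi=\phi+r\log\lambda$ we have $\psi'=-\lambda-rK$ and $\psi''=K\lambda$. For a test function $h(\varrho)$ and $W=e^\psi h$,
\[
\|(D-z)h\|_r^2=\|(D-\Re z)W\|^2+\|(\psi'-\Im z)W\|^2+\int\psi''|W|^2.
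\]
Since $K\leq\lambda$ where $\phi>1$, for $h$ supported there we get
\begin{equation}\label{first}
\|(\lambda+\Im z)h\|_r+K^{1/2}\|h\|_{r+1/2}\leq C_r\|(D-z)h\|_r.
\end{equation}
Put $h=(D-z_3)(D-z_4)\hat u$ and $\mathcal F=\|(D-z_1)(D-z_2)h\|_0$. By \eqref{first}, $K^{1/2}\|(D-z_j)h\|_{1/2}\leq C\mathcal F$ for $j=1,2$. Subtracting these two functions, and using \eqref{first} once more, we find
\[
K^{1/2}|z_1-z_2|\,\|h\|_{1/2}+K^{1/2}\|(\lambda+\Im z_1)h\|_{1/2}+K\|h\|_1\leq C\mathcal F.
\]
By Lemma \ref{roots}, $|s|^{1/2}\lambda\leq|\lambda+\Im z_1|+C|z_1-z_2|$. Hence $K\|h\|_1+(K|s|)^{1/2}\|h\|_{3/2}\leq C\mathcal F$. By \eqref{first}, each of the factors $D-z_3$, $D-z_4$ gains a full power of $\lambda$. Plancherel's theorem now gives
\[
K\|u\|_3+(K|s|)^{1/2}\|u\|_{7/2}\leq C\|P_0u\|_0.
\]
To recover derivatives, apply $\|\nabla^4W\|\leq C\|P_0W\|$ to $W=e^\psi u$ and interpolate, using $|\partial^\beta e^\psi|\leq C\lambda^{|\beta|}e^\psi$. This gives
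\[
\sum_{|\beta|\leq4}\|\partial^\beta u\|_{r+4-|\beta|}\leq C_r(\|P_0u\|_r+\|u\|_{r+4}).
\]
Multiply the case $r=-1$ by $K$ and the case $r=-\frac12$ by $(K|s|)^{1/2}$, and use $K\leq\lambda$.
\end{proof}

We now bend the level lines, keeping their curvature proportional to their slope up to an exponentially small term. Given $\ep,d,M>0$ and a large $K$, set
\begin{equation}\label{weight}
\begin{gathered}
f(x_1)=\frac1K\log\big(1+e^{-2Kd}\cosh(\ep Kx_1)\big),\qquad\rho=x_2+f(x_1)+Mt^2,\\
\phi=e^{K(2d-\rho)},\qquad\lambda=K\phi.
\end{gathered}
\end{equation}

\begin{proposition}\label{bent}
There are $\ep,C>0$, depending only on $p$, with the following property. For all $d,M>0$ and all sufficiently large $K$, every regular $u$ supported in $\{x_2\geq0,\ \rho\leq d\}$ satisfies
\[
K\sum_{|\beta|\leq3}\|\lambda^{3-|\beta|}e^\phi\partial^\beta u\|\leq C\|e^\phi P_0u\|.
\]
\end{proposition}
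\begin{proof}
Let $m(x_1)=\ep(1-e^{-Kf(x_1)})$, with $\ep\leq s_1$. Direct differentiation gives
\begin{equation}\label{mprop}
|f'|\leq m\leq\ep,\quad m\leq|f'|+e^{-2Kd},\quad0\leq f''\leq\ep Km,\quad|m^{(k)}|\leq C_k(\ep K)^km,
\end{equation}
and $|f^{(k)}|\leq C_kK^{k-1}$ for $k\geq1$. On the support of $u$ we have $e^{Kd}\leq\phi\leq e^{2Kd}$. Put
\[
G=K(1+m\phi)^{1/2},\qquad\mathcal N(u)^2=\sum_{|\beta|\leq3}\|G\lambda^{3-|\beta|}e^\phi\partial^\beta u\|^2.
\]
We prove the stronger bound $\mathcal N(u)\leq C\|e^\phi P_0u\|$. Note that $G/\lambda\leq2e^{-Kd/2}$ on the support of $u$.

Let $R$ be a large number, and choose $\ep$ so that $\ep^{1/4}e^R\leq1/R$. Below, $C$ depends only on $p$, and $o(1)$ refers to $K\to\infty$ with the other parameters fixed. Put $\phi_j=e^{2Kd-jR}$ and $G_j(x_1)=K(1+m\phi_j)^{1/2}$. For $j,l,l'\in\mathbb Z$ consider the cutoff
\[
\chi=\varpi\Big(\frac{K\rho}R-j\Big)\,\varpi\Big(\ep^{1/4}\int_0^{x_1}G_j-l\Big)\,\varpi\big(K^2e^{2Kd}t-l'\big).
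\]
The squares of these cutoffs sum to $1$, and at most eight supports meet at any point. On $\operatorname{supp}\chi\cap\operatorname{supp}u$ we have $e^{-R}\leq\phi/\phi_j\leq e^R$. Therefore, on that set,
\begin{equation}\label{chi}
|\nabla\chi|\leq\frac CRG,\qquad|\nabla^k\chi|\leq C_RG^k=o(1)G\lambda^{k-1}\quad(2\leq k\leq4),\qquad|\partial_t\chi|=o(1)G\lambda^3.
\end{equation}
The last bound holds because $G\lambda^3\geq K^4e^{3Kd}$.

As functions of the variable $\ep^{1/4}\int_0^{x_1}G_j$, both $\log m$ and $\log G_j$ have derivative $O(\ep^{3/4})$. So $m$ and $G_j$ vary by a factor at most $2$ on the support of the second factor of $\chi$. This support has length at most $4\ep^{-1/4}/G_j$.

Pick $(x^*,t^*)\in\operatorname{supp}(\chi u)$ and put $s=f'(x_1^*)$. Define $\tilde\rho,\tilde\phi$ as in \eqref{weight}, with $f$ replaced by its tangent line at $x_1^*$ and $t$ replaced by $t^*$. By \eqref{mprop}, on $\operatorname{supp}(\chi u)$,
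\[
K\phi|\rho-\tilde\rho|\leq CKe^R\phi_j\frac{\ep Km}{\ep^{1/2}G_j^2}+o(1)\leq Ce^R\ep^{1/2}+o(1)\leq\frac12.
\]
Hence $|\phi-\tilde\phi|\leq1$ there. Since $e^{-2Kd}\phi\leq1$, \eqref{mprop} also shows that $1+|s|\tilde\phi$ and $1+m\phi$ are comparable, with absolute constants. Lemma \ref{straight} with the weight $\tilde\phi$ thus gives $\mathcal N(\chi u)\leq C\|e^\phi P_0(\chi u)\|$. Summing the squares and using \eqref{chi}, we get
\[
\mathcal N(u)^2\leq C\|e^\phi P_0u\|^2+\big(CR^{-2}+o(1)\big)\mathcal N(u)^2.
\]
It remains to fix $R$ large, then $\ep$, and then to take $K$ large.
\end{proof}

\begin{theorem}\label{ucp}
Let $n=2$, and let $p(x,\xi)$ be flat and not Riemannian. Suppose that $u$ is regular in $Q$ and $|\partial_tu+Au|\leq C\sum_{|\beta|\leq3}|\partial^\beta u|$. If $u=0$ in $Q_\omega$, then $u=0$ in $Q$.
\end{theorem}
\begin{proof}
The invariant $\kappa$ of $p(x,\cdot)$ is locally constant, so $p(x,\cdot)$ is nowhere a square. In a flat chart the inequality becomes $|P_0u|\leq C\sum_{|\beta|\leq3}|\partial^\beta u|$, locally.

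Fix a time in $(0,T)$ and translate it to $t=0$. Let $Z=\{x\in\cO:(x,0)\notin\operatorname{supp}u\}$, an open set containing $\omega$. If $Z\neq\cO$, then some flat chart contains an open disc $\mathcal D\subset Z$ and a point $x^*\in\partial\mathcal D\setminus Z$. Rotate the chart so that the outer normal of $\mathcal D$ at $x^*$ is $(0,1)$, and take $\ep$ from Proposition \ref{bent}. For small $d$, translate the chart so that $x^*=(0,d/16)$. If $d$ is small enough, the rectangle $\{|x_1|\leq5d/\ep,\ -d\leq x_2\leq0\}$ lies in $\mathcal D$. By compactness $u$ vanishes on this rectangle for $|t|\leq t_1$, with some $t_1>0$. Take $M=2d/t_1^2$.

For large $K$, the set $\{x_2\geq0,\ \rho\leq d\}$ lies in $\{|x_1|\leq4d/\ep,\ x_2\leq d,\ Mt^2\leq d\}$. So $\tilde u=1_{\{x_2>0\}}(1-\vartheta(\rho/d))u$ is regular, and Proposition \ref{bent} applies to it. The factor $K$ absorbs the terms of order at most three. The commutators with the cutoff are supported in $\{\rho\geq d/2\}$. Therefore
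\[
\|e^\phi\tilde u\|\leq CK^4\exp(e^{3Kd/2}),
\]
with $C$ independent of $K$. On the set $\{|x_1|<d/\ep,\ 0<x_2<d/8,\ Mt^2<d/8\}$ we have $\rho\leq d/3$ for large $K$, so $\tilde u=u$ and $\phi\geq e^{5Kd/3}$. Letting $K\to\infty$, we find $u=0$ on this neighbourhood of $(x^*,0)$. This contradicts $x^*\notin Z$.
\end{proof}

\section{Solutions of the adjoint equation that vanish on an open set}
For a real function $\rho$ and $\zeta\in\C^n$ with $\Re\zeta=\nabla\rho(x)$, we set
\[
w=\partial_\zeta p(x,\zeta),\qquad\mathcal B_\rho(x,\zeta)=\nabla^2\rho(x)\,w\cdot\bar w+\Re\big(\partial_xp(x,\zeta)\cdot\bar w\big).
\]
Up to the sign convention, $\mathcal B_\rho$ is the Poisson bracket of the real and imaginary parts of $p(x,\nabla\rho(x)+i\xi)$. So it does not depend on the coordinates. Neither do $w\cdot\nabla\rho$ and $w\cdot\Im\zeta$.

\begin{definition}\label{screen}
A screen consists of a ball $B=B(x_0,r)\Subset\cO$ and finitely many real functions $\rho_j\in C^\infty(\overline B)$ with the following properties.
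\begin{enumerate}[(i)]
\item $\max_j\rho_j$ is negative at $x_0$ and positive on $\partial B$, and $(x-x_0)\cdot\nabla\rho_j>0$ wherever $\rho_j\geq0$.
\item There is $c>0$ such that, for all $j$, $x\in\overline B$ and $K\geq1/c$, some $\zeta\in\C^n$ with $|\zeta|\leq1/c$ satisfies
\begin{gather*}
\Re\zeta=\nabla\rho_j(x),\qquad\Re p(x,\zeta)=0,\qquad|w\cdot\Im\zeta|\geq c,\\
\mathcal B_{\rho_j}(x,\zeta)-K|w\cdot\nabla\rho_j(x)|^2\geq c/K.
\end{gather*}
\end{enumerate}
\end{definition}

\begin{proposition}\label{exist}
Suppose that $p$ is not Riemannian and, if $n=2$, that it is not flat. Then there is a screen, and its radius can be taken arbitrarily small.
\end{proposition}
\begin{proof}
\emph{The case $n\geq3$.} Choose $x_0\in\cO$ where $p(x_0,\cdot)$ is not a square, and take $x_0=0$. By Lemma \ref{open} and the implicit function theorem, $p(x,\cdot)$ has a critical pair $(\xi(x,N),N)$ depending smoothly on $(x,N)$ in a compact neighbourhood of some $(0,N_0)$. Put $\zeta(x,N)=(\xi+zN)/(i\Im z)$. Then
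\[
\Re\zeta=N,\qquad\Re p(x,\zeta)=0,\qquad w\cdot N=0,\qquad w\cdot\Im\zeta=-4ip(x,\zeta)\neq0.
\]
Choose $M$ so that $2M|w|^2\geq1+|\partial_xp||w|$ on this neighbourhood. For small $r$, the two functions
\[
\rho_\pm=\pm N_0\cdot x+M|x|^2-Mr^2/2
\]
form a screen, with the covectors $\pm\zeta(x,N_0\pm2Mx)$.

\emph{The case $n=2$, Step 1: two forms that are not closed.} Near a point where $\kappa(x)>1$ there are smooth independent real $1$-forms $e^1,e^2$ with
\[
p(x,\zeta_1e^1+\zeta_2e^2)=p_{\kappa(x)}(\zeta).
\]
Suppose that $d\kappa$, $de^1$, $de^2$ vanish at all such points. Then every level set $\{\kappa=\kappa_0\}$ with $\kappa_0>1$ is open and closed, so $\kappa$ is constant. Moreover $e^1,e^2$ are locally the differentials of coordinates. Thus $p$ is flat, contrary to the assumption. So there is $x_0\in\cO$ where $\kappa>1$ and $(d\kappa,de^1,de^2)\neq0$.

Lemma \ref{four} gives four smooth fields of critical covectors near $x_0$:
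\[
\theta_1e^1\pm\theta_2e^2,\qquad\theta_2e^1\pm\theta_1e^2.
\]
We claim that at least two have nonzero exterior derivative at $x_0$. Otherwise three have zero derivative there. Exchanging $e^1$ and $e^2$ if necessary, we may assume that these include the first two. Then $d(\theta_1e^1)=d(\theta_2e^2)=0$ at $x_0$. With $r(\kappa)=\theta_2/\theta_1$, the third form is $r\theta_1e^1\pm r^{-1}\theta_2e^2$. Its derivative at $x_0$ is
\[
\theta_1r'(\kappa)\,d\kappa\wedge(e^1\mp r^{-1}e^2)=0.
\]
Since $r'\neq0$, $r\notin\R$ and $d\kappa$ is real, we get $d\kappa=0$. Then $de^1=de^2=0$ at $x_0$, a contradiction.

\emph{Step 2: condition (ii).} Let $\theta$ be one of these fields, with $d\theta(x_0)\neq0$. In the plane, $\Im\theta$ has a local integrating factor. So there is a real function $h$ with $h(x_0)=0$ and $dh$ a nonzero multiple of $\Im\theta$. We check (ii) near $x_0$ for $\rho=\pm h-\text{const}$.

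Use coordinates with $x_2=h$, and put $f(x,z)=p(x,(1,z))$. Up to sign, $\theta=\gamma^{-1/4}(dx_1+z_0\,dx_2)$. Here $z_0(x)$ is a non-real, nondegenerate critical point of $f(x,\cdot)$, and $f(x,z_0)=i\gamma(x)$ with $\gamma>0$. The condition $d\theta\neq0$ reads
\begin{equation}\label{torsion}
\mathfrak b:=4\gamma\,\partial_1z_0-z_0\,\partial_1\gamma+\partial_2\gamma\neq0.
\end{equation}
Near $z_0$ choose a holomorphic coordinate $s$, smooth in $x$, with $f=i\gamma+s^2$. Then
\[
\delta:=\partial_zf=k(x)s+O(|s|^2),\quad k(x)\neq0,\qquad\partial_{x_j}f=i\partial_j\gamma-\delta\,\partial_jz_0+O(|s|^2),
\]
where $\partial_{x_j}$ is taken at fixed $z$. Put $\zeta=i\xi_1(1,z)$ with $\xi_1=\mp1/\Im z$, so that $\Re\zeta=\nabla\rho$. We have
\[
p(x,\zeta)=\xi_1^4f,\qquad\partial_xp=\xi_1^4\partial_xf,\qquad w=-i\xi_1^3(4f-z\delta,\ \delta).
\]
Since $\nabla^2\rho=0$ in these coordinates,
\begin{align*}
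\mathcal B_\rho&=\xi_1^7\Re\Big(i\big[(i\partial_1\gamma-\delta\,\partial_1z_0)(-4i\gamma-\bar z_0\bar\delta)+i\bar\delta\,\partial_2\gamma\big]\Big)+O(|s|^2)\\
&=-\xi_1^7\Re(\mathfrak b\,ks)+O(|s|^2).
\end{align*}
Also $|w\cdot\nabla\rho|=O(|s|)$ and $w\cdot\Im\zeta=4\xi_1^4\gamma+O(|s|)$.

The condition $\Re p=0$ holds on the four rays $\arg s=\pi/4+l\pi/2$. By \eqref{torsion}, on one of them $-\xi_1^7\Re(\mathfrak b\,ks)\geq c_1|s|$, with $c_1>0$ uniform near $x_0$. On that ray, for $K\geq1$,
\[
\mathcal B_\rho-K|w\cdot\nabla\rho|^2\geq c_1|s|-CK|s|^2.
\]
The choice $|s|=c_1/(2CK)$ gives (ii).

\emph{Step 3: condition (i).} The two fields of Step 1 give functions $h_1,h_2$, whose differentials are independent by Lemma \ref{four}. So $\max_i|h_i|\geq2c_2|x-x_0|$ near $x_0$, with $c_2>0$. Also $(x-x_0)\cdot\nabla h_i=h_i+O(|x-x_0|^2)$. Hence, for a small radius $r$, the four functions $\pm h_i-c_2r$ form a screen.
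\end{proof}

Fix a screen and take $x_0=0$. Put $\rho=\max_j\rho_j$ and $Z=\{x\in B:\rho\leq0\}$, a compact neighbourhood of $0$. On $B\setminus Z$ define
\[
E=\sum_{j:\,\rho_j>0}\exp(-e^{1/\rho_j}),\qquad\Psi=-\log E.
\]
These functions are smooth. As $x$ approaches $Z$,
\begin{equation}\label{psi}
\Psi=e^{1/\rho}+O(1),\qquad|\partial^\beta\Psi|\leq C_\beta\Psi^{2|\beta|}\ \ (\beta\neq0),\qquad-x\cdot\nabla\Psi\geq c|\nabla\Psi|\geq1.
\end{equation}
The last bound follows from (i). Thus for large $k$ the set $S_k=\{\Psi=k\}$ is a smooth radial graph over the unit sphere, with Lipschitz constant independent of $k$.

\begin{lemma}\label{packet}
For every large integer $k$ and every $x_*\in S_k$ there are $\sigma\in\mathbb Z$, $|\sigma|\leq k^5$, and $U_0,\dots,U_n\in C_c^\infty(B(x_*,k^{-2/5}))$ such that
\begin{equation}\label{pack}
|\partial^\beta U_l|\leq C_\beta k^{2|\beta|+1}E,\qquad|\partial^\beta(\cA+i\sigma)U_l|\leq C_{\beta,m}k^{-m}E
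\end{equation}
for all $\beta,m$. The $n+1$ vectors $e^k\Re(U_l,\nabla U_l)(x_*)\in\R^{n+1}$ have determinant of modulus at least $c$. The constants do not depend on $k$ or $x_*$, and $k/2\leq\Psi\leq2k$ on $B(x_*,k^{-2/5})$.
\end{lemma}
\begin{proof}
Choose $j$ with $\rho_j(x_*)=\rho(x_*)$. Put $X=x-x_*$, $N=\nabla\rho_j(x_*)$ and
\[
\Lambda=e^{1/\rho(x_*)}=k+O(1),\qquad\lambda=\Lambda\log^2\Lambda,\qquad K=\log^2\Lambda+2\log\Lambda.
\]
For $|X|\leq k^{-2/5}$, both $1/\rho$ and $1/\rho_j$ equal $\log\Lambda+o(1)$. This proves the last assertion. With $H_0=\nabla^2\rho_j(x_*)-KNN^T$, Taylor's formula gives on this ball
\begin{equation}\label{taylor}
-e^{1/\rho_j(x)}=-\Lambda+\lambda\big(N\cdot X+\tfrac12H_0X\cdot X\big)+O(k^{-1/5}\log^6k).
\end{equation}

\emph{The phase.} Take $\zeta$ from Definition \ref{screen}(ii) for $x_*$ and $K$. Below, $w$ and $\partial_xp$ are evaluated at $(x_*,\zeta)$; note that $c\leq|w|\leq C$. The vector $f=H_0w+\partial_xp$ satisfies $\Re(f\cdot\bar w)\geq c/K$ and $|f|\leq CK$. By Lemma \ref{matrix} there is a symmetric $H=H_0-G$ with
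\begin{equation}\label{hess}
Hw+\partial_xp=0,\qquad\Re H\leq H_0-cK^{-3}I,\qquad\|H\|\leq CK^3.
\end{equation}
We solve $p(x,\nabla\Phi)=p(x_*,\zeta)$ in formal power series
\[
\Phi=\zeta\cdot X+\tfrac12HX\cdot X+\Phi_3+\Phi_4+\cdots,
\]
with $\Phi_d$ homogeneous of degree $d$. In degree one the equation holds by \eqref{hess}. In degree $d\geq2$ it prescribes $w\cdot\nabla\Phi_{d+1}$ as a polynomial expression in the preceding terms. On homogeneous polynomials, $w\cdot\nabla$ has a right inverse with norm bounded in terms of the degree. So there is a solution, and each of its coefficients is bounded by a power of $K$, uniformly in $x_*$.

\emph{The amplitudes.} Let $\sigma$ be an integer nearest to the real number $i\lambda^4p(x_*,\zeta)$. Then, formally,
\[
\lambda^{-3}e^{-\lambda\Phi}(\cA+i\sigma)e^{\lambda\Phi}=T_0+\lambda^{-1}T_1+\lambda^{-2}T_2+\lambda^{-3}T_3.
\]
Here $T_0$ is $\partial_\zeta p(x,\nabla\Phi)\cdot\nabla$ plus a term of order zero, and the bounded constant $i\sigma+\lambda^4p(x_*,\zeta)$ is included in $T_3$. We look for $b=\sum_{m\geq0}\lambda^{-m}b_m$ with
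\[
T_0b_m=-T_1b_{m-1}-T_2b_{m-2}-T_3b_{m-3},
\]
where $b_m=0$ for $m<0$. These equations are again solved degree by degree, with each coefficient bounded by a power of $K$. We impose $b_m(0)=0$ for $m\geq1$.

Let $\xi=\Im\zeta$, so that $|\xi|\geq c$, and let $e_1,\dots,e_{n-1}$ be an orthonormal basis of $\xi^\perp$. For the amplitude with index $l=0$ we take $b_0(0)=1$. For $1\leq l\leq n-1$ we take
\[
b_0=\eta_l\cdot X+O(|X|^2),\qquad\eta_l=e_l-\frac{w\cdot e_l}{w\cdot\xi}\,\xi.
\]
This is allowed because $w\cdot\eta_l=0$.

\emph{Truncation.} To truncate at order $I$ means to keep the terms of degree at most $I$ in $\Phi,b_0,\dots,b_I$. Choose $I(k)\to\infty$ so slowly that the moduli of the coefficients kept at order $I(k)$ sum to at most $k^{1/10}$. Consider $e^{-\lambda\Phi}(\cA+i\sigma)(e^{\lambda\Phi}b)$ on the ball $|X|\leq k^{-2/5}$. For a truncation at a fixed order $I$, its $C^q$ norm is $O(k^{C_q-2I/5})$, with an exponent $C_q$ independent of $I$. Passing from order $I$ to order $I(k)$ changes it by a quantity of the same form. So with the truncation at order $I(k)$, which we use from now on, all its derivatives are $O(k^{-m})$ for every $m$.

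The terms of $\lambda\Phi$ of degree at least three are $O(\lambda k^{1/10-6/5})=o(1)$. By \eqref{taylor} and \eqref{hess},
\[
e^{-k}|e^{\lambda\Phi}|\leq CE(x)\exp(-c\lambda K^{-3}|X|^2).
\]
For $0\leq l\leq n-1$ let $U_l=e^{-k}(1-\vartheta(2k^{2/5}|X|))e^{\lambda\Phi}b$, with the amplitude of index $l$. Let $U_n=-i\lambda^{-1}U_0$. Where the cutoff is not constant, the Gaussian factor is at most $\exp(-k^{1/6})$. This proves \eqref{pack}.

Finally, the vector $e^k\Re(U_0,\nabla U_0)(x_*)$ has first component $1$. The other vectors are $(0,\Re\eta_l+o(1))$ for $1\leq l\leq n-1$, and $(0,\xi+o(1))$. Their determinant is $\pm|\xi|+o(1)$.
\end{proof}

\begin{theorem}\label{invisible}
Given a screen, there are real functions $V\in C_c^\infty(B\times\T)$ and $u\in C^\infty(\overline\cO\times\T)$ such that
\[
(\partial_t+\cA)u=Vu,\qquad u=\partial_\nu u=0\ \text{ on }\partial\cO\times\T,\qquad u=0\ \text{ on }Z\times\T,
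\]
and $u(\cdot,t)\not\equiv0$ for every $t$.
\end{theorem}
\begin{proof}
Put $P=\partial_t+\cA$. We call a smooth function on $(B\setminus Z)\times\T$ \emph{moderate} if, as $\Psi\to\infty$, it and each of its derivatives in $(x,t)$ is $O(\Psi^mE)$ for some $m$. We call it \emph{negligible} if each is $O(\Psi^{-m}E)$ for every $m$.

\emph{Step 1: an approximate solution with nondegenerate zeros near the $S_k$.} For large $k$ choose a $k^{-3n-6}$-dense subset $Y_k$ of $S_k$, of cardinality polynomial in $k$. Define
\[
u_0=\sum_k\sum_{x_*\in Y_k}\sum_{l=0}^n\Re\big(c_{x_*,l}\,e^{i\sigma_{x_*}t}U_{x_*,l}(x)\big),
\]
where the $c_{x_*,l}$ are independent and uniformly distributed in the unit disc. At a point $x$ only the indices $k\in[\Psi/2,2\Psi]$ contribute. So $u_0$ is moderate and $Pu_0$ is negligible, uniformly in the coefficients. In particular, for some fixed $q\geq3$, the map $\mathcal J_k=e^k(u_0,\nabla u_0)$ has gradient in $(x,t)$ at most $k^q$ within distance $k^{-3}$ of $S_k\times\T$.

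Fix $(x,t)\in S_k\times\T$ and take $x_*\in Y_k$ with $|x-x_*|\leq k^{-3n-6}$. By \eqref{psi} and \eqref{pack}, the determinant in Lemma \ref{packet} changes by $O(1/k)$ between $x_*$ and $x$. The variables $c_{x_*,l}e^{i\sigma_{x_*}t}$, $0\leq l\leq n$, are independent and uniform in the disc. As a function of their real parts, $\mathcal J_k(x,t)$ is affine, with determinant bounded away from zero. By Fubini's theorem,
\[
\mathbb P\big(|\mathcal J_k(x,t)|\leq2\ep\big)\leq C\ep^{n+1}.
\]
The set $S_k\times\T$ has dimension $n$, so it has an $\ep k^{-q}$-dense subset with at most $C(k^q/\ep)^n$ points. Hence
\[
\mathbb P\Big(\min_{S_k\times\T}|\mathcal J_k|\leq\ep\Big)\leq Ck^{qn}\ep.
\]
Take $\ep=k^{-qn-2}$. By the Borel--Cantelli lemma we can fix the coefficients so that $|\mathcal J_k|>k^{-qn-2}$ on $S_k\times\T$ for all large $k$. By the gradient bound and \eqref{psi}, there is $m_0$ such that, for all large $k$,
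\begin{equation}\label{jet}
|u_0|+|\nabla u_0|\geq k^{-m_0}e^{-k}\qquad\text{on }\mathcal S_k:=\{|\Psi-k|\leq k^{-m_0}\}\times\T.
\end{equation}

\emph{Step 2: moving the error into the shells $\mathcal S_k$.} Let $\chi\in C_c^\infty(-1,2)$ equal $1$ on $[0,1]$. By Lemma \ref{solve} we solve $Ph_k=-\chi(\Psi-k)Pu_0$ in $\cO\times\T$. Every $C^q$ norm of $h_k$ is $O(k^{-m}e^{-k})$ for all $m$. Choose $\chi_k\in C_c^\infty(k,k+1)$, equal to $1$ at distance at least $(k+1)^{-m_0}$ from the endpoints, with each derivative polynomially bounded in $k$. For a large integer $k_1$ put
\[
u_1=u_0+\sum_{k\geq k_1}\chi_k(\Psi)h_k.
\]
The sum is negligible. So $Pu_1$ is negligible, and $u_1$ satisfies \eqref{jet}, with an extra factor $\frac12$, for all $k\geq k_1$. Moreover, in $\{\Psi\geq k_1\}$ the function $Pu_1$ vanishes outside the shells.

\emph{Step 3: extension to $\cO$.} Let $\cO'$ be the part of $\cO$ outside the hypersurface $S_{k_1}$. By Lemma \ref{solve} there is a smooth real solution of $Pu_e=0$ on $\overline{\cO'}\times\T$ that is clamped on $\partial\cO$ and has the same value and normal derivative as $u_1$ on $S_{k_1}$. Define $u_2=u_1$ where $\Psi\geq k_1$,
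\[
u_2=u_1+\vartheta\big((k_1-\Psi)/\ep\big)(u_e-u_1)\qquad\text{where }k_1-\ep\leq\Psi\leq k_1,
\]
and $u_2=u_e$ in the rest of $\cO'$. Since $u_e-u_1$ vanishes on $S_{k_1}$ together with its gradient, $u_2-u_1$ is $O(\ep)$ in $C^1$ in the transition layer. For small $\ep$, therefore, $f=Pu_2$ is supported in $\bigcup_{k\geq k_1}\mathcal S_k$, and
\begin{equation}\label{jet2}
|u_2|+|\nabla u_2|\geq c\Psi^{-m_0}E\qquad\text{on }\operatorname{supp}f.
\end{equation}
Here and below, supports are taken in $(\overline\cO\setminus Z)\times\T$.

\emph{Step 4: making the error divisible by the solution.} Define
\[
g=-\frac f{24\,p(x,\nabla u_2)+u_2^4},
\]
with $g=0$ outside $\operatorname{supp}f$. By \eqref{jet2}, $g$ is smooth, and all its derivatives are $O(\Psi^{-m}E^{-3})$ for every $m$. Choose $k_2$ so that $|gu_2^3|\leq\frac12$ where $\Psi\geq k_2$. On $(B\setminus Z)\times\T$ put
\[
\psi=1-\big(1-\vartheta(\Psi-k_2)\big)\vartheta(u_2^2/\ep').
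\]
Then $\psi=1$ near $\{u_2=0\}$ and where $\Psi\geq k_2+1$. For small $\ep'>0$ we have $|\psi gu_2^3|\leq\frac12$ everywhere. By the Leibniz rule,
\[
P(\psi gu_2^4)=24\,\psi g\,p(x,\nabla u_2)+u_2\mathcal R.
\]
Here $\mathcal R$ is a finite sum of products of a coefficient of $P$, a derivative of $\psi g$ and three derivatives of $u_2$, derivatives of order zero being allowed. Set $u=u_2(1+\psi gu_2^3)$. By the definition of $g$,
\[
Pu=(1-\psi)f+u_2(\mathcal R-\psi gu_2^3)=Vu,\qquad V=\frac{(1-\psi)f/u_2+\mathcal R-\psi gu_2^3}{1+\psi gu_2^3}.
\]
The function $V$ is smooth and real, and vanishes outside $\operatorname{supp}f$. As $x$ approaches $Z$, all derivatives of $u$ and $V$ are $O(\Psi^{-m})$ for every $m$. So both extend smoothly by zero to $Z\times\T$. Finally $|u|\geq|u_2|/2$, and $(u_2,\nabla u_2)$ has no zero on $S_{k_1}\times\T$. Hence $u(\cdot,t)\not\equiv0$ for every $t$.
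\end{proof}

\section{Controllability of fourth order parabolic equations}
Solutions of \eqref{main} are understood in $L^2(0,T;H_0^2(\cO))\cap C([0,T];L^2(\cO))$. We first treat case (A).

\begin{theorem}\label{null}
Let $p$ be Riemannian, $a_0\in L^\infty(Q)$, and let $F$ be globally Lipschitz with $F(0)=0$. Then \eqref{main} is null controllable for every $T>0$ and every nonempty open $\omega\subset\cO$.
\end{theorem}
\begin{proof}
Write $Jy=(y,\nabla y,\nabla^2y)$. First replace $F(Jy)$ by $b\cdot Jy$, where $\|b\|_{L^\infty(Q)}\leq\operatorname{Lip}F$. A solution $u$ of the adjoint problem satisfies the hypothesis of Theorem \ref{global} with $|f_\beta|\leq C|u|$. For large $s$ these terms are absorbed. Together with the energy estimate, this gives $\|u(0)\|\leq C_0\|u\|_{L^2(Q_\omega)}$. By duality there is a null control with $\|v\|\leq C_0\|y_0\|$. For all such controls, the energy estimate gives $\|b\cdot Jy-a_0y+v\chi_\omega\|_{L^2(Q)}\leq R$. Neither $C_0$ nor $R$ depends on $b$.

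Let $\mathcal K$ be the set of clamped solutions of $\partial_ty+Ay=h$, $y(0)=y_0$, with $\|h\|_{L^2(Q)}\leq R$. It is convex, and it is compact in $L^2(0,T;H_0^2(\cO))$ by maximal regularity and the Aubin--Lions lemma. For $\ep>0$ put $b_\ep(J)=F(J)J/(|J|^2+\ep)$, a continuous function bounded by $\operatorname{Lip}F$. To $\bar y\in\mathcal K$ assign the set of states of the linear problem with $b=b_\ep(J\bar y)$ for which $y(T)=0$ and $\|v\|\leq C_0\|y_0\|$. This is a nonempty convex subset of $\mathcal K$. The map has closed graph, by dominated convergence and weak compactness of the controls. Kakutani's theorem gives a fixed point $y_\ep$, with a control $v_\ep$.

Along a sequence $\ep\to0$, $y_\ep$ converges in $\mathcal K$ and $v_\ep$ converges weakly. Since $|b_\ep(J)\cdot J-F(J)|\leq C\sqrt\ep$, the limit solves \eqref{main} and vanishes at time $T$.
\end{proof}

Next comes case (C).

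\begin{theorem}\label{fail}
Suppose that $p$ is not Riemannian and, if $n=2$, that it is not flat. Then there are a ball $\omega\Subset\cO$, a number $\mu>0$, and real functions $a_0\in C_c^\infty(\cO\times\T)$ and $\varphi\in C^\infty(\overline\cO\times\T)$, with $\varphi(\cdot,t)\not\equiv0$ for all $t$, such that every solution of \eqref{main} with $F=0$ satisfies
\begin{equation}\label{mode}
\int_\cO y(x,t)\varphi(x,t)\,dx=e^{\mu t}\int_\cO y_0(x)\varphi(x,0)\,dx,
\end{equation}
whatever the control. In particular, the problem is neither approximately nor null controllable in any time. If the integral on the right is not zero, then $\|y(t)\|\geq ce^{\mu t}$ for all controls and all $t>0$.
\end{theorem}
\begin{proof}
Take a screen from Proposition \ref{exist}, the functions $u,V$ from Theorem \ref{invisible}, and a ball $\omega\subset Z$. Put $\varphi(x,t)=u(x,-t)$ and $a_0(x,t)=-V(x,-t)$. Then $\varphi$ is clamped, vanishes in $\omega$, and satisfies $\partial_t\varphi-A^*\varphi-a_0\varphi=\mu\varphi$. Testing \eqref{main} with $\varphi$ gives $\frac d{dt}\int_\cO y\varphi=\mu\int_\cO y\varphi$, which is \eqref{mode}. The other assertions follow at once.
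\end{proof}

We can now state the classification.

\begin{theorem}\label{class}
Let $n\geq2$, let $\cO$ and $A$ be as in Section 1, and let $F=0$. The following are equivalent.
\begin{enumerate}[(i)]
\item Problem \eqref{main} is approximately controllable for every $T>0$, every nonempty open $\omega\subset\cO$ and every $a_0\in L^\infty(Q)$.
\item For every ball $\omega\Subset\cO$ and every real $a_0\in C_c^\infty(\cO\times\T)$, problem \eqref{main} is approximately controllable in some time.
\item The symbol $p$ is Riemannian, or $n=2$ and $p$ is flat.
\end{enumerate}
If $n\geq3$, or if $n=2$ and $p$ is not flat, the same equivalence holds with null controllability in place of approximate controllability.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem \ref{fail}. Assume (iii). By duality, (i) holds if every clamped solution of $-\partial_tu+A^*u+a_0u=0$ with $u(T)\in L^2(\cO)$ that vanishes in $Q_\omega$ is zero. If $p$ is Riemannian, this follows from Theorem \ref{global} with $s$ large. Otherwise $n=2$ and $p$ is flat. The function $u(x,T-t)$ is regular in $Q$, and $A^*-A$ has order at most three, so Theorem \ref{ucp} applies. The last assertion follows from Theorems \ref{null} and \ref{fail}.
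\end{proof}

\begin{remark}
{\rm For $A=\Delta^2+\ep b(x)\partial_1^4$ with $\ep b>0$, the restriction of $p$ to the $(\xi_1,\xi_2)$ plane becomes $p_{\kappa'}$ after rescaling, with $\kappa'=(1+\ep b)^{-1/2}$. By the identity \eqref{rot}, its invariant is $\kappa=(3-\kappa')/(1+\kappa')>1$. This is constant only if $b$ is, which justifies the example in Section 1. More generally, every planar symbol with nonconstant $\kappa$ is in case (C).}
\end{remark}

\begin{remark}
{\rm Two questions are not answered here. The first is null controllability for flat planar symbols that are not Riemannian. The second is the classification for potentials independent of time, since the construction of Section 4 uses unbounded time frequencies.}
\end{remark}

\end{document}
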